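# On the Parametric Discontinuities of Dynamic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the solution of a discounted dynamic program (bounded rewards, Euclidean states, compact actions) can depend on a parameter when the primitives are only separately continuous in state and parameter. The possible values at a fixed state are exactly the bounded functions of Baire class one. All of them occur under weakly continuous transitions with smooth, positive densities. On a compact parameter space, deterministic models with finitely many actions produce all of them if and only if that space is finite-dimensional. The proof rests on a characterization of covering dimension by adaptive continuous measurements.

## 1. Introduction

Dutta, Majumdar and Sundaram (1991; hereafter DMS) study dynamic programs whose rewards and transitions are continuous in the state and in a parameter φ, each taken separately. They show by example that the value may then jump as φ varies, and they look for further conditions that exclude jumps. This paper asks what separate continuity implies on its own: ***which functions of the parameter are value functions?*** Their example is deterministic, and in their section 7.2 they attribute the jump to this. We therefore also ask whether the answer depends on the presence of noise.

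One might expect very little regularity. Substituting a function of φ for the state in a separately continuous function can raise its Baire class, and a dynamic program makes such a substitution in every period. Our findings, all for bounded rewards, Euclidean states and compact actions, fall into three groups.

A) ***General Families:***

The Baire class never rises above one. On each compact set of states, the right-hand side of the Bellman equation is a class-one function of φ. Outside a meager set of parameters, the solutions are jointly continuous in state and parameter (Theorem 1).

B) ***Families with Smooth Noise:***

There is no other restriction on a compact set of states. Every bounded class-one candidate occurs there, for any metric parameter space, any discount factor in (0,1), and any number of state variables. The transition law can be taken jointly weakly continuous, with densities that are everywhere positive and $C^\infty$ in the next state (Theorem 2). In particular, the assertion in Corollary 6 of DMS, that atomless transitions restore continuity, is incorrect. Their Theorem 4, which assumes setwise continuity, is unaffected.

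C) ***Deterministic Families:***

Deterministic models can be *more* regular than noisy ones. On a compact parameter space, they produce every bounded class-one value if and only if the parameter space is finite-dimensional or the action space is infinite (Theorem 4). The difference is also visible in finite dimensions. With one action and $m\ge2$ state variables, the rewards needed to produce all class-one values bounded by 1 on $[0,1]^N$ grow exponentially in $N$ (Theorem 5). With noise they need not grow at all.

The reason is that a deterministic trajectory makes a sequence of continuous measurements of φ, each chosen in the light of the earlier ones. Theorem 3, our main technical result, shows that some two-valued class-one function requires as many such measurements as the parameter space has dimensions.

We turn to earlier work. Sufficient conditions for parametric continuity were given by Jordan (1977), Langen (1981) and DMS, and more recently by Kara and Yüksel (2020) and Shao, Gupta and Haskell (2022). DMS and Kara and Yüksel also give counterexamples, but we know of no description of all the solutions that can occur. The nearest result of that kind is by Lehrer, Solan and Solan (2016), who characterize values of finite models as functions of the discount factor.

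Baire (1899) showed that the diagonals of separately continuous functions are the class-one functions; see Karlova, Mykhaylyuk and Sobchuk (2013) for extensions. This settles the realization problem when the next state can simply be set equal to the parameter. Generic joint continuity of the *primitives* is also classical (Calbrix and Troallic, 1979).

Adaptive continuous measurements were studied by Krieg, Novak and Ullrich (2024). They show that $\lceil\log_2N\rceil+1$ measurements locate a point of $\mathbb R^N$ to any prescribed accuracy, and note that randomization saves more. Ullrich (2026) proves a lower bound within one of this number. It rests on the fact that a measurement can at most roughly halve a topological index. The analogous halving of Urysohn width is sharp (Gromov, 1988; Balitskiy and Berdnikov, 2020). For our decision problem the lower bound is $N$ rather than $\log_2N$, and a different argument is needed.

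## 2. The Framework

Section 2.0 collects definitions and two elementary lemmas. Section 2.1 describes the model and the questions.

### 2.0 Definitions and Preliminaries

Throughout, Φ is a nonempty metric space, $I=[0,1]$, $\|\cdot\|$ is the supremum norm, and dim is covering dimension. A ***continuum*** is a nonempty compact connected set. The main results that we quote are stated in Appendix I.

A map from Φ to a separable Banach space is of ***class one*** if preimages of open sets are $F_\sigma$. These maps are closed under sums, uniform limits, and composition with continuous maps. They include all pointwise limits of sequences of continuous maps, and the real-valued ones are exactly such limits (Kuratowski, 1966, §31). A set is ***ambiguous*** if it and its complement are $F_\sigma$, that is, if its indicator is of class one.

Let $\emptyset=C_0\subset C_1\subset\cdots$ be closed sets with union Φ, and put $n(\varphi)=\min\{n:\varphi\in C_n\}$. A ***step map*** with coefficients $w_1,w_2,\dots$ is a map $\varphi\mapsto w_{n(\varphi)}$. It is of class one. With it we associate the continuous functions
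$$\tau_i(\varphi)=\min\{1,\operatorname{dist}(\varphi,C_{i-1})\},\qquad i\ge1,$$
where distance to the empty set is infinite. Note that $\tau_i(\varphi)>0$ if and only if $i\le n(\varphi)$.

**Lemma 1:** *If $H$ is of class one, $\|H\|\le1$ and $\varepsilon>0$, then $H$ is uniformly within ε of a step map whose coefficients have norm at most 1.*

**Proof:** Cover the range of $H$ by countably many open ε-balls centered in the range. Write each preimage as a countable union of closed sets. List all these sets as $F_1,F_2,\dots$, let $w_n$ be the center belonging to $F_n$, and put $C_n=F_1\cup\dots\cup F_n$. □

By applying the lemma repeatedly to the remainder, we can write a bounded class-one function as a series of step functions whose coefficient bounds decay at any prescribed geometric rate.

**Lemma 2:** *Let $1\ge\gamma_1\ge\gamma_2\ge\cdots\ge0$ be continuous functions on Φ, with $\gamma_n(\varphi)=0$ for $n>n(\varphi)$. If $e_n\in[-1,1]$, then $\sum_n(\gamma_n-\gamma_{n+1})e_n$ is continuous and bounded by 1 in absolute value.*

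**Proof:** The terms from $n$ onward sum to at most $\gamma_n$ in absolute value. Given φ, take $n>n(\varphi)$. This tail then tends to zero at φ, and the finitely many other terms are continuous. □

We also use the function $b(u,v)=2|uv|/(u^2+v^2)$, with $b(0,0)=0$. It is separately continuous, takes values in $I$, and satisfies $b(u,0)=0$ and $b(v,v)=1$ for $v\ne0$.

### 2.1 Parametric Families

A ***family*** consists of a state space $S=\mathbb R^m$, a nonempty compact metric action space $A$, a bounded reward $r:S\times A\times\Phi\to\mathbb R$, a transition law $q(\cdot|s,a,\varphi)$, and a discount factor $\delta(\varphi)$. We always impose the three assumptions of DMS.

**Assumption 1.** *$r$ is continuous in $(s,a)$ for each φ, and in $(a,\varphi)$ for each $s$.*

**Assumption 2.** *The same holds for $q$ in the topology of weak convergence.*

**Assumption 3.** *$\delta:\Phi\to[0,\alpha]$ is continuous, where $\alpha<1$.*

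For each φ, the value $V(\cdot,\varphi)$ is the unique bounded continuous solution of $V(s,\varphi)=\max_aQ(s,a,\varphi)$, where
$$Q(s,a,\varphi)=r(s,a,\varphi)+\delta(\varphi)\int V(z,\varphi)\,q(dz|s,a,\varphi)$$
(DMS, Theorem 0). The set of maximizers is denoted $G(s,\varphi)$. Thus $Q$ determines both $V$ and $G$.

A family ***realizes*** $h:\Phi\to\mathbb R$ if $V(s_0,\cdot)=h$ for some state $s_0$. It is ***deterministic*** if each $q(\cdot|s,a,\varphi)$ is a point mass, at $f(s,a,\varphi)$ say. Assumption 2 then says that $f$ is continuous in $(s,a)$ and in $(a,\varphi)$. Our questions are:

(i) Which functions $Q$, and hence which solutions, occur on a given compact set of states?

(ii) Which of them occur when the transitions have smooth positive densities?

(iii) When do deterministic families realize as many functions as general ones?

## 3. An Example

We first produce a single jump under smooth noise. For an open ball $B\subset\mathbb R^m$, let $\mathcal P(B)$ be the set of probability measures with a $C^\infty$ density compactly supported in $B$.

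**Lemma 3:** *Let $P\in\mathcal P(B)$, and let $U\subset B$ be open with $P(U)>p>0$. There are pairwise disjoint open sets $O_j\subset U$ and measures $P_j\in\mathcal P(B)$, $j\ge1$, such that $P_j(O_j)>p$ and $|\int\psi\,dP_j-\int\psi\,dP|\le2/j$ for all 1-Lipschitz ψ.*

**Proof:** Delete a countable dense set from $U$. By inner regularity, what remains contains a compact set $L$ with $P(L)>p$, and $L$ is nowhere dense. Choose successively disjoint finite sets $F_j\subset U\setminus L$ within Hausdorff distance $1/j$ of $L$.

Every point of $\bigcup_jF_j$ is isolated in this union. These points are therefore the centers of disjoint open balls in $U$. Let $O_j$ be the union of the balls centered in $F_j$.

Move the mass that $P$ places on $L$ to nearest points of $F_j$, leaving the rest in place. Then convolve with a smooth kernel of radius less than $1/j$, narrow enough that the moved mass stays in $O_j$ and the support stays in $B$. Call the result $P_j$. No mass has traveled farther than $2/j$. □

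Now take $\Phi=\{0,1,\frac12,\frac13,\dots\}$, one action, and a constant $\delta\in(0,1)$. Let $q(\cdot|s,0)=P$ and $q(\cdot|s,1/j)=P_j$. Let $r(\cdot,0)=0$, and let $r(\cdot,1/j):S\to I$ be continuous, vanish off $O_j$, and have $P_j$-integral greater than $p$. Each state lies in at most one $O_j$, so Assumptions 1–3 hold. Yet, at every state,
$$V(s,0)=0,\qquad V(s,1/j)\ge\delta p/(1-\delta).$$

**Remark:** The derivation of Corollary 6 in DMS assumes that weak convergence of atomless measures is setwise, which fails here. Disjoint open sets of non-vanishing mass are the classical obstruction (Grothendieck, 1953).

## 4. General Families

**Theorem 1:** *In every family:*

*(i) For each nonempty compact $K\subset S$, the map $\varphi\mapsto Q(\cdot,\cdot,\varphi)\in C(K\times A)$ is bounded and of class one. In particular, so is each $V(s,\cdot)$.*

*(ii) There is a meager set $M\subset\Phi$ such that, as maps on $S\times\Phi$, $V$ is continuous and $G$ is upper-semicontinuous at every point of $S\times(\Phi\setminus M)$.*

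**Proof:** We use the standard device of making countably many closed sets open (Kechris, 1995, §13). Let $(\psi_k)$ be uniformly dense among the compactly supported continuous functions on $S$. Let $\mathcal H$ consist of the functions $\pm r$ and $\pm\int\psi_k\,dq$. For $H\in\mathcal H$, $U$ in a countable base of $S\times A$, and $c$ rational, the set
$$L(H,U,c)=\{\varphi:H(x,\varphi)\le c\text{ for all }x\in U\}$$
is closed. List these sets as $L_1,L_2,\dots$, and replace the metric $d$ of Φ by
$$d'(\varphi,\varphi')=d(\varphi,\varphi')+\sum_j2^{-j}|1_{L_j}(\varphi)-1_{L_j}(\varphi')|.$$

If $H(x,\varphi)<c$, then $\varphi\in L(H,U,c)$ for some basic $U\ni x$. Under $d'$, the set $U\times L(H,U,c)$ is a neighborhood of $(x,\varphi)$ on which $H\le c$. Hence each $H$ is jointly upper-semicontinuous. Since $\mathcal H=-\mathcal H$, each is jointly continuous. So $r$ and $q$ are jointly continuous under $d'$. By Theorem A, so are $V$ and $Q$, and $G$ is upper-semicontinuous.

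A $d'$-open set is a union of sets $B\cap O_B$, where $B$ runs through the countably many finite Boolean combinations of the $L_j$, and $O_B$ is $d$-open. It is therefore $F_\sigma$ under $d$. This proves (i).

Let $M$ be the union of the boundaries of the $L_j$. A sequence that converges under $d$ to a point outside $M$ also converges under $d'$. This proves (ii). □

## 5. Smooth Noise

Theorem 1(i) has a complete converse. The bound on $Q_0$ below is only a normalization.

**Theorem 2:** *Fix Φ, $A$, $m\ge1$, $\delta\in(0,1)$, and a nonempty compact $K\subset\mathbb R^m$. Let $Q_0:\Phi\to C(K\times A)$ be of class one, with $\|Q_0\|\le1$. There is a family with discount factor δ such that:*

*(i) $Q=Q_0$ on $K\times A\times\Phi$;*

*(ii) $q$ is jointly weakly continuous, and each $q(\cdot|s,a,\varphi)$ has an everywhere positive $C^\infty$ density;*

*(iii) $r$ is independent of the action and $C^\infty$ in the state, with $\|r\|\le9/\delta$.*

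The proof uses the following representation, obtained by nesting the example of section 3 inside itself.

**Lemma 4:** *Let $Y$ be a compact metric space and $H:\Phi\to C(Y)$ a bounded class-one map. Let $B_0,B_1,\dots$ be disjoint open unit balls in $\mathbb R^m$. Then*
$$H(\varphi)(y)=\int\rho(z,\varphi)\,\mu(dz|y,\varphi),$$
*where ρ is $C^\infty$ in $z$, is continuous in φ, vanishes off $\bigcup B_k$, and satisfies $\|\rho\|\le2\|H\|$. The $\mu(\cdot|y,\varphi)$ are probability measures concentrated on $\bigcup B_k$, with $C^\infty$ densities, and are jointly weakly continuous in $(y,\varphi)$.*

**Proof:** See Appendix II. □

**Proof of Theorem 2:** Let $K'$ be a closed ball containing $K$ in its interior, and let $p$ be the nearest-point projection onto $K'$. Extend $Q_0(\varphi)$ to $K'\times A$ by Theorem B. Multiply by a continuous $I$-valued cutoff that is 1 on $K$ and 0 on $\partial K'$, and extend by zero to $S\times A$. Call the result $\tilde Q$, and put $\tilde V=\max_a\tilde Q$.

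Let ν be the standard normal distribution. On $Y=K'\times A$ define
$$H(\varphi)(s,a)=\frac2\delta\tilde Q(s,a,\varphi)-\int\tilde V(z,\varphi)\,\nu(dz).$$
This is a continuous function of $Q_0(\varphi)$, so $H$ is of class one. Also $\|H\|\le3/\delta$. Apply Lemma 4 with balls disjoint from $K'$, and set
$$q(\cdot|s,a,\varphi)=\tfrac12\nu+\tfrac12\mu(\cdot|p(s),a,\varphi),\qquad r(s,\varphi)=\rho(s,\varphi)-\frac\delta2\int\rho(z,\varphi)\,\nu(dz).$$
The last integral is continuous in φ by dominated convergence. Thus Assumptions 1–3, (ii) and (iii) hold.

Put $W=\tilde V+\rho$. Since $\tilde V$ vanishes on the balls,
$$r+\delta\int W\,dq=\rho+\frac\delta2\int\tilde V\,d\nu+\frac\delta2H(\varphi)(p(s),a)=\rho+\tilde Q .$$
The maximum of the right side over $a$ is $W$. Hence $V=W$ and $Q=\rho+\tilde Q$, which equals $Q_0$ for states in $K$. □

## 6. Deterministic Families

Section 6.1 relates deterministic trajectories to covering dimension. Section 6.2 answers question (iii).

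### 6.1 Measurements and Dimension

Let $X$ be a compact metric space and $E\subset X$. We say that $E$ ***splits*** a continuum that meets both $E$ and $X\setminus E$. For compact $Z\subset X$, define recursively:

- $E$ is ***0-resolvable*** on $Z$ if it splits no continuum in $Z$.
- $E$ is ***$n$-resolvable*** on $Z$ if there is a continuous $g:Z\to\mathbb R$ such that $E$ is $(n-1)$-resolvable on every level set of $g$.

Thus $n$ adaptive measurements leave a set of candidates on whose components membership in $E$ is constant. The property depends only on $E\cap Z$. It passes to compact subsets of $Z$, and to larger $n$.

**Theorem 3:** *Let $X$ be a compact metric space and $n\ge0$. Every ambiguous subset of $X$ is $n$-resolvable on $X$ if and only if $\dim X\le n$. If $\dim X=\infty$, there is one ambiguous set that is not $n$-resolvable on $X$ for any $n$.*

**Proof:** See Appendix III. □

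**Remark:** If arbitrary sets were allowed, one could take a Bernstein set, which splits every nondegenerate continuum, and apply Hurewicz's inequality for the dimension of fibers. Theorem 1 confines us to ambiguous sets. Their indicators are locally constant on a dense open set, so that argument is unavailable.

**Lemma 5:** *Let Φ be compact, and consider a deterministic family on $\mathbb R^m$ with $k<\infty$ actions. Fix $s_0\in S$ and an integer $T\ge0$, and put $\eta=\alpha^{T+1}\|r\|/(1-\alpha)$. Suppose that, for some $c$, we have $V(s_0,\cdot)>c+\eta$ on $E$ and $V(s_0,\cdot)<c-\eta$ off $E$. Then $E$ is $n$-resolvable on Φ for $n=m\sum_{t=1}^Tk^t$.*

**Proof:** Each action sequence of length $t$, $1\le t\le T$, leads from $s_0$ to a state that depends on φ. List the coordinates of all these states as $g_1,\dots,g_n$, in order of increasing $t$.

On a compact set where $g_1,\dots,g_{i-1}$ are constant, $g_i$ is a coordinate of $f(s,a,\cdot)$ for fixed $s$ and $a$. It is therefore continuous there, with compact level sets. So $g_1,\dots,g_n$ may be measured in turn.

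On any resulting set $Z$, all states through date $T$ are independent of φ. The optimal payoff over dates $0,\dots,T$ is then a maximum of finitely many continuous functions on $Z$. It differs from $V(s_0,\cdot)$ by at most η, so it exceeds $c$ on $E$ and is below $c$ off $E$. Hence $E$ splits no continuum in $Z$. □

### 6.2 Realization without Noise

**Theorem 4:** *Let Φ be compact, and fix $A$ and $\delta\in(0,1)$. Deterministic families with action space $A$ and discount factor δ realize every bounded class-one function on Φ if and only if $\dim\Phi<\infty$ or $A$ is infinite. More precisely:*

*(i) If $\dim\Phi<\infty$, the state space $\mathbb R^2$ suffices.*

*(ii) If $A$ is infinite, the state space $\mathbb R^3$ suffices.*

*(iii) If $\dim\Phi=\infty$, there is an ambiguous set $E$ such that $\|V(s,\cdot)-1_E\|\ge\frac12$ at every state of every deterministic family with finitely many actions.*

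In (iii), no such family approximates $1_E$ better than a constant does, whatever its state dimension and discount factor. By Theorem 2, a one-action model on the line with smooth noise realizes $1_E$ exactly.

For the quantitative version, let $R(N,m,\delta)$ be the infimum of the numbers $R$ with the following property: every class-one $h:I^N\to[-1,1]$ is realized by a deterministic one-action family on $\mathbb R^m$ with discount factor δ and $\|r\|\le R$. With noise, $9/\delta$ would do for every $N$.

**Theorem 5:** *For $N,m\ge2$ and $\delta\in(0,1)$,*
$$(1-\delta)\,\delta^{-\lceil N/m\rceil}\ \le\ R(N,m,\delta)\ \le\ \delta^{-\lceil(N-1)/(m-1)\rceil}.$$

**Proof of Theorems 4 and 5:** Appendix IV contains the constructions for Theorem 4(i), Theorem 4(ii), and the upper bound.

For Theorem 4(iii), take the set $E$ from the last sentence of Theorem 3. If $\|V(s,\cdot)-1_E\|<\frac12$, then Lemma 5 applies with $c=\frac12$ and $T$ large, a contradiction.

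For the lower bound, Theorem 3 gives an ambiguous $E\subset I^N$ that is not $(N-1)$-resolvable. Suppose a deterministic one-action family realizes $2\cdot1_E-1$. Take $T=\lceil N/m\rceil-1$, so that $mT\le N-1$. Lemma 5, with $c=0$ and $\alpha=\delta$, forces $\delta^{T+1}\|r\|/(1-\delta)\ge1$. □

**Remark:** The two exponents differ because our construction reserves one coordinate as memory. We have not determined the exact exponent, or whether $\mathbb R$ can replace $\mathbb R^2$ in Theorem 4(i).

## 7. Illustrations

### 7.1 Binary Choice

Let $A=\{0,1\}$ and fix $s$. Under joint continuity, the set of parameters at which action 1 is optimal is closed. Under separate continuity, the possible sets are exactly the $G_\delta$ sets.

Indeed, the complement $\{Q(s,1,\cdot)<Q(s,0,\cdot)\}$ is $F_\sigma$ by Theorem 1. Conversely, given closed sets $F_n$, put $h=\sum_{n\ge1}2^{-n}1_{F_n}$ and apply Theorem 2 with $Q_0(s,0,\cdot)=0$ and $Q_0(s,1,\cdot)=-h$. So, under smooth noise, investing can be optimal exactly when a tax rate is irrational.

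### 7.2 The Size of the Exceptional Set

Let $\Phi=I$, and take the $F_n$ above nowhere dense, with a union of full measure. Then $h$ vanishes on a dense set and is positive almost everywhere. By Theorem 2, a value function can therefore be discontinuous at almost every parameter. The word "meager" in Theorem 1(ii) cannot be replaced by "null."

### 7.3 Learning and Deciding

An algorithm that decides membership in $E$ from $n$ adaptive continuous measurements makes $E$ $n$-resolvable. By Theorem 3, some ambiguous subset of $I^N$ therefore requires $N$ measurements, as many as reading off every coordinate. By contrast, a closed set requires one measurement, namely the distance to it, and approximating the point itself requires about $\log_2N$.

## References

Baire, R. (1899) Sur les fonctions de variables réelles, ***Annali di Matematica*** (3) 3, 1–123.

Balitskiy, A. and A. Berdnikov (2020) Waist of Maps Measured via Urysohn Width, arXiv:2009.04558.

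Bell, G. and A. Dranishnikov (2001) On Asymptotic Dimension of Groups, ***Algebraic & Geometric Topology*** 1, 57–71.

Billingsley, P. (1968) ***Convergence of Probability Measures***, Wiley.

Calbrix, J. and J.-P. Troallic (1979) Applications séparément continues, ***C. R. Acad. Sci. Paris*** 288, 647–648.

Dugundji, J. (1951) An Extension of Tietze's Theorem, ***Pacific Journal of Mathematics*** 1, 353–367.

Dutta, P., M. Majumdar and R. Sundaram (1991) On the Parametric Continuity of Dynamic Programming Problems, Rochester Center for Economic Research Working Paper 269. A later version appeared in ***Journal of Economic Dynamics and Control*** 18 (1994); our references are to the working paper.

Engelking, R. (1978) ***Dimension Theory***, North-Holland.

Gromov, M. (1988) Width and Related Invariants of Riemannian Manifolds, ***Astérisque*** 163–164, 93–109.

Grothendieck, A. (1953) Sur les applications linéaires faiblement compactes d'espaces du type C(K), ***Canadian Journal of Mathematics*** 5, 129–173.

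Jordan, J. (1977) The Continuity of Optimal Dynamic Decision Rules, ***Econometrica*** 45, 1365–1376.

Kara, A. and S. Yüksel (2020) Robustness to Incorrect System Models in Stochastic Control, ***SIAM Journal on Control and Optimization*** 58, 1144–1182.

Karlova, O., V. Mykhaylyuk and O. Sobchuk (2013) Diagonals of Separately Continuous Functions and Their Analogs, ***Topology and its Applications*** 160; arXiv:1407.5745.

Kechris, A. (1995) ***Classical Descriptive Set Theory***, Springer.

Krieg, D., E. Novak and M. Ullrich (2024) How Many Continuous Measurements Are Needed to Learn a Vector?, arXiv:2412.06468.

Kuratowski, K. (1966, 1968) ***Topology***, Volumes I and II, Academic Press.

Langen, H.-J. (1981) Convergence of Dynamic Programming Models, ***Mathematics of Operations Research*** 6, 493–512.

Lehrer, E., E. Solan and O. Solan (2016) The Value Functions of Markov Decision Processes, ***Operations Research Letters*** 44; arXiv:1511.02377.

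Ostrand, P. (1965) Dimension of Metric Spaces and Hilbert's Problem 13, ***Bulletin of the American Mathematical Society*** 71, 619–622.

Papasoglu, P. (2020) Uryson Width and Volume, ***Geometric and Functional Analysis*** 30, 574–587.

Shao, S., A. Gupta and W. Haskell (2022) Robustness to Modeling Errors in Risk-Sensitive Markov Decision Problems with Markov Risk Measures, arXiv:2209.12937.

Ullrich, M. (2026) A Borsuk–Ulam Theorem for Adaptive Continuous Measurements, arXiv:2610.33781.

## Appendix I

**Theorem A.** (DMS, Theorem 1) *If $r$ is jointly continuous, $q$ is jointly weakly continuous, and Assumption 3 holds, then $V$ is continuous and $G$ is upper-semicontinuous on $S\times\Phi$.* Joint continuity of $Q$ then follows from Billingsley (1968, Theorem 5.5).

**Theorem B.** (Dugundji, 1951) *If $Y_0$ is a nonempty closed subset of a compact metric space $Y$, there is a linear extension operator $C(Y_0)\to C(Y)$ of norm one.*

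**Theorem C.** (Engelking, 1978, Ch. 1; Kuratowski, 1968, §45) *We have $\dim I^N=N$. For a compact metric space $X$:*

*(a) $\dim X\le n$ if and only if $X$ has finite closed covers of arbitrarily small mesh in which no point lies in more than $n+1$ sets.*

*(b) If $X$ is a countable union of closed sets of dimension at most $n$, then $\dim X\le n$.*

*(c) If $\dim X\le n$, then $X$ embeds in $I^{2n+1}$, and some continuous map $X\to\mathbb R^n$ has totally disconnected fibers.*

## Appendix II

**Proof of Lemma 4:** We may assume $\|H\|\le1$.

**Step 1:** Fix a ball $B$. We construct a function ρ and a jointly weakly continuous μ with values in $\mathcal P(B)$. The function ρ will be continuous in φ, bounded by 1, and smooth with compact support in $B$ for each φ. The map $H'(\varphi)(y)=\int\rho\,d\mu$ will be of class one, with $\|H-H'\|\le\frac14$.

Put $\varepsilon=\frac1{12}$. By Lemma 1, take a step map within ε of $H$, with coefficients $w_n\in C(Y)$ of norm at most 1. For $j\ge0$, choose continuous $\theta_j,\beta_j:I\to I$ such that:

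- $\theta_j$ vanishes off $(2^{-j-1},2^{-j+1})$, and $\sum_j\theta_j=1$ on $(0,1]$;
- $\beta_j$ vanishes off $(2^{-j-2},2^{-j+2})$, and equals 1 where $\theta_j>0$.

A *word* is a finite sequence $\sigma=((j_1,e_1),\dots,(j_n,e_n))$ with $j_i\ge0$ and $e_i=\pm1$. Write $|\sigma|=n$ and $e_\sigma=e_n$, with $e_\emptyset=0$. The *parent* $\sigma^-$ is obtained by deleting the last letter. Define the continuous functions
$$\pi_\sigma(y,\varphi)=\prod_{i=1}^n\theta_{j_i}(\tau_i(\varphi))\frac{1+e_iw_i(y)}2,\qquad\beta_\sigma(\varphi)=\prod_{i=1}^n\beta_{j_i}(\tau_i(\varphi)).$$
For fixed φ, only finitely many words have $\beta_\sigma\ne0$, and none of these is longer than $n(\varphi)$. If $\pi_\sigma>0$, then $\beta_\sigma=1$.

The numbers $\pi_\sigma$ with $|\sigma|=n(\varphi)$ give the law of a random word with independent letters. This word begins with any given $\sigma'$ with probability $\pi_{\sigma'}$. Its last sign has mean $w_{n(\varphi)}(y)$.

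Next we place the words in $B$. Choose numbers $\varepsilon_\sigma>0$ with finite sum. Start with $U_\emptyset=B$ and any $P_\emptyset\in\mathcal P(B)$. Apply Lemma 3 recursively, assigning to the children of each word distinct, sufficiently late terms of the sequence it provides. For $\sigma\ne\emptyset$ we obtain:

- open sets $O_\sigma\subset U_{\sigma^-}$, disjoint for distinct words with the same parent;
- measures $P_\sigma\in\mathcal P(B)$ with $|\int\psi\,d(P_\sigma-P_{\sigma^-})|\le\varepsilon_\sigma$ for all 1-Lipschitz ψ;
- by inner regularity, smooth functions $\chi_\sigma:\mathbb R^m\to I$, compactly supported in $O_\sigma$ and equal to 1 on an open set $U_\sigma$ with $P_\sigma(U_\sigma)>1-\varepsilon$.

Define
$$\mu(\cdot|y,\varphi)=\sum_{|\sigma|=n(\varphi)}\pi_\sigma P_\sigma=P_\emptyset+\sum_{\sigma\ne\emptyset}\pi_\sigma(y,\varphi)(P_\sigma-P_{\sigma^-}),\tag{1}$$
$$\rho(z,\varphi)=\sum_{\sigma\ne\emptyset}\beta_\sigma(\varphi)\chi_\sigma(z)(e_\sigma-e_{\sigma^-}).\tag{2}$$
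For fixed φ these sums are finite, which gives the smoothness and support properties. Integrated against a Lipschitz function, the second series in (1) converges uniformly in $(y,\varphi)$. Hence μ is jointly weakly continuous.

Fix $z$. At most one word of each length has $\chi_\sigma(z)>0$, and then $\chi_{\sigma'}(z)=1$ for its nonempty proper initial segments $\sigma'$. So the functions $\gamma_n=\sum_{|\sigma|=n}\beta_\sigma\chi_\sigma(z)$ satisfy the hypotheses of Lemma 2. Let $\bar e_n$ be the last sign of that word of length $n$, or 0 if there is none. Summation by parts gives
$$\rho(z,\cdot)=\sum_n(\gamma_n-\gamma_{n+1})\bar e_n.$$
Thus ρ is continuous in φ, and $|\rho|\le1$.

Suppose $|\sigma|=n(\varphi)$, $\pi_\sigma(y,\varphi)>0$ and $z\in U_\sigma$. Then $\gamma_n(\varphi)$ is 1 for $n\le n(\varphi)$ and 0 afterwards, so $\rho(z,\varphi)=e_\sigma$. It follows that $|\int\rho\,dP_\sigma-e_\sigma|\le2\varepsilon$. Averaging over σ gives $\|H'(\varphi)-w_{n(\varphi)}\|\le2\varepsilon$, and hence $\|H-H'\|\le\frac14$.

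Finally, (1) and (2) express $H'(\varphi)$ as a countable sum of constant multiples of $\beta_\sigma(\varphi)\pi_{\sigma'}(\cdot,\varphi)$. Each term is a continuous map into $C(Y)$, and only finitely many are nonzero at each φ. So $H'$ is of class one.

**Step 2:** Apply Step 1 to $H$ in $B_0$, then to $4(H-H')$ in $B_1$, and so on. This gives pairs $(\rho_k,\mu_k)$ with $H=\sum_{k\ge0}4^{-k}\int\rho_k\,d\mu_k$. The balls are disjoint and locally finite, so
$$\mu=\sum_k2^{-k-1}\mu_k,\qquad\rho=\sum_k2^{1-k}\rho_k$$
have all the required properties. □

## Appendix III

### III.1 Preliminaries

Let $X$ be a compact metric space. We first show that several ambiguous sets can be merged into one.

**Lemma 6:** *Given ambiguous sets $E_1,\dots,E_M\subset X$, there is an ambiguous set $E$ that splits every continuum split by some $E_i$. Consequently, wherever $E$ is $n$-resolvable, so is each $E_i$.*

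**Proof:** Let $H=(1_{E_1},\dots,1_{E_M})$ and $X_0=X$. Let $X_{\xi+1}$ be the closed set of points at which $H|X_\xi$ is not locally constant, and take intersections at limit ordinals.

The level sets of $H$ are $F_\sigma$. By Baire's category theorem, $X_{\xi+1}\ne X_\xi$ whenever $X_\xi\ne\emptyset$. Since $X$ is second countable, it is the union of countably many layers $X_\xi\setminus X_{\xi+1}$.

Put a point $x$ of layer ξ in $E$ if $X_{\xi+1}\ne\emptyset$ and $\lfloor1/\operatorname{dist}(x,X_{\xi+1})\rfloor$ is odd. Both $E$ and its complement meet each layer in an $F_\sigma$ set, so $E$ is ambiguous.

Let $C$ be a continuum not split by $E$, and let ξ be the first layer it meets. Then $C\subset X_\xi$. If $C$ met $X_{\xi+1}$, the distance to $X_{\xi+1}$ would take all small positive values on $C$, and $E$ would split $C$. So $C$ lies in one layer, and $H$ is constant on it. □

An ***ε-dust*** is a finite union of disjoint compact sets, its *pieces*, each of diameter less than ε. The empty set is allowed. We use four facts.

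**(D1)** Compact subsets of ε-dusts, and finite disjoint unions of ε-dusts, are ε-dusts.

**(D2)** Every ε-dust lies in the interior of an ε-dust. To see this, enlarge the pieces slightly.

**(D3)** For each ε-dust $D$ there is $\lambda>0$ such that $D\cup D'$ is an ε-dust for every λ-dust $D'$. Take $\lambda<\varepsilon$ smaller than the distances between the pieces of $D$, and such that their diameters are less than $\varepsilon-2\lambda$. Each piece of $D'$ meets at most one piece of $D$, and may be attached to it.

**(D4)** A compact set containing no continuum of diameter at least ε is an ε-dust. Indeed, each component is an intersection of relatively clopen sets, so it has a clopen neighborhood of diameter less than ε. Take a finite subcover and make it disjoint.

Covers by several disjoint families go back to Ostrand (1965). The absorption in (D3) is the device behind the union theorem of Bell and Dranishnikov (2001). Bounding width by means of thin separators appears in Papasoglu (2020). What we add is a set $E$ that forces such separators to exist at every scale.

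### III.2 The Main Lemma

**Lemma 7:** *For every $n\ge0$, every compact metric space $X$ and every $\varepsilon>0$, there is an ambiguous $E\subset X$ with this property: each compact $Z\subset X$ on which $E$ is $n$-resolvable is covered by $n+1$ ε-dusts.*

**Proof:** We use induction on $n$, for all $X$ and ε at once. For $x\in X$ write $u=d(\cdot,x)$. Call a continuum *$x$-crossing* if it contains a point with $u\le\varepsilon/4$ and a point with $u\ge\varepsilon/2$. Steps 1–4 prove the following claim, and Step 5 deduces the lemma.

**Claim:** *There is an ambiguous set $E_x$ such that, if $E_x$ is $n$-resolvable on a compact set $Z$, then for every $\eta>0$ some compact $Y\subset Z$ is covered by $n$ η-dusts and meets every $x$-crossing continuum in $Z$.*

For $n=0$, take $E_x=\{u\le\varepsilon/4\}$. Then $Z$ contains no $x$-crossing continuum, and $Y=\emptyset$ will do. So let $n\ge1$, and assume the lemma for $n-1$.

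**Step 1: The set $E_x$.** Choose $v_1>v_2>\cdots$ in $(\varepsilon/4,\varepsilon/2)$ with limit $\varepsilon/4$. For each $j$, choose disjoint nondegenerate closed intervals $J_{jk}\subset(v_{j+1},v_j)$ that converge to the point $v_j$ as $k\to\infty$. Put
$$W_j=u^{-1}(v_j),\qquad W_{jk}=u^{-1}(J_{jk}).$$
These compact sets are pairwise disjoint. Apply the induction hypothesis to $W_j$ with scale $1/j$, and to $W_{jk}$ with scale the length of $J_{jk}$. Let $E_x$ be the union of the resulting ambiguous sets.

Clearly $E_x$ is $F_\sigma$. The union of all the $W_j$ and $W_{jk}$ with $u^{-1}(\varepsilon/4)$ is closed, so $X\setminus E_x$ is $F_\sigma$ as well.

Now suppose $E_x$ is $n$-resolvable on $Z\ne\emptyset$, with first measurement $g:Z\to\mathbb R$, and let $\eta>0$. Then $E_x$ is $(n-1)$-resolvable on every compact subset of a level set of $g$.

**Step 2: Covers near $W_j$.** Fix $j$ with $1/j\le\eta$. For each real $c$, the set $W_j\cap\{g=c\}$ is covered by $n$ η-dusts. By (D2) we may assume that their interiors cover it. By compactness they then cover
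$$\{z\in Z:|g(z)-c|\le\kappa_c,\ |u(z)-v_j|\le\kappa_c\}$$
for some $\kappa_c>0$.

Cover a compact interval containing $g(Z)$ in its interior by finitely many intervals $(c-\kappa_c,c+\kappa_c)$, and subdivide it finely. We obtain $\kappa>0$, numbers $c_0<\dots<c_p$ with $g(Z)\subset(c_0,c_p)$, and η-dusts $D_{i,l}$ such that
$$\{z\in Z:c_{i-1}\le g(z)\le c_i,\ |u(z)-v_j|\le\kappa\}\subset D_{i,1}\cup\dots\cup D_{i,n}\tag{3}$$
for $1\le i\le p$. Choose one λ that satisfies (D3) for all the $D_{i,l}$.

**Step 3: The separator.** Choose $k$ so large that $J_{jk}=[v,v+\ell]$ lies within κ of $v_j$ and $\ell\le\lambda$. Each of the disjoint compact sets $W_{jk}\cap\{g=c_i\}$ is covered by $n$ ℓ-dusts. By (D1), the union of these sets is itself a union of $n$ ℓ-dusts $F_1,\dots,F_n$.

Put $Z^-=Z\cap\{u\le v\}$ and $Z^+=Z\cap\{u\ge v+\ell\}$. Since $u$ is 1-Lipschitz, no piece of $F_n$ meets both. By Urysohn's lemma, some continuous function on $Z$ is 0 on $Z^-$ and on the pieces of $F_n$ that meet it, and is 1 on $Z^+$ and on the other pieces. Let $Y$ be its level set at $\frac12$.

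Then $Y$ meets every $x$-crossing continuum in $Z$, and $Y\subset W_{jk}\setminus F_n$. Thus at the levels $g=c_i$, the set $Y$ is covered by only $n-1$ dusts, namely $F_1,\dots,F_{n-1}$.

**Step 4: Joining the covers.** We use the dust just saved to pass from one cover in (3) to the next, one index at a time. By (D2), enlarge $F_1,\dots,F_{n-1}$ to λ-dusts $F'_1,\dots,F'_{n-1}$ containing them in their interiors. Put $F'_0=F'_n=\emptyset$. By compactness there is $\omega>0$ such that
$$Y\cap\{c_i\le g\le c_i+n\omega\}\subset F'_1\cup\dots\cup F'_{n-1}\tag{4}$$
for all $i$. Take $n\omega$ smaller than every $c_i-c_{i-1}$ and smaller than $\min g-c_0$.

For $1\le i\le p$ and $1\le l\le n$, let $Y_{i,l}$ be the intersection of
$$Y\cap\{c_{i-1}+l\omega\le g\le c_i+(l-1)\omega\}$$
with
$$D_{i,l}\ \cup\ \big(F'_l\cap\{g\le c_{i-1}+n\omega\}\big)\ \cup\ \big(F'_{l-1}\cap\{g\ge c_i\}\big).$$
The last two sets are disjoint λ-dusts. By (D1) and the choice of λ, $Y_{i,l}$ is an η-dust. For fixed $l$, the sets $Y_{i,l}$ have disjoint ranges of $g$, so $\bigcup_iY_{i,l}$ is an η-dust.

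It remains to check that these $n$ dusts cover $Y$. Let $z\in Y$. There are two cases.

- If $c_{i-1}+n\omega\le g(z)\le c_i$ for some $i$, then (3) gives $z\in D_{i,l}$ for some $l$. Hence $z\in Y_{i,l}$.
- Otherwise $c_i<g(z)<c_i+n\omega$ for some $1\le i<p$, and (4) gives $z\in F'_l$ for some $1\le l\le n-1$. Then $z\in Y_{i+1,l}$ if $g(z)\ge c_i+l\omega$, and $z\in Y_{i,l+1}$ if not.

This proves the Claim.

**Step 5: Conclusion.** Choose $x_1,\dots,x_M$ so that every point of $X$ is within $\varepsilon/4$ of one of them. Every continuum of diameter at least ε is then $x_i$-crossing for some $i$. Merge $E_{x_1},\dots,E_{x_M}$ into $E$ by Lemma 6.

Suppose $E$ is $n$-resolvable on $Z$, so that the Claim applies to each $x_i$. We choose separators $Y^1,\dots,Y^M$ in turn, keeping their union covered by $n$ ε-dusts. Given the current $n$ dusts, initially empty, take λ as in (D3) for all of them. Apply the Claim to the next point with $\eta=\lambda$, and unite the old and new dusts in pairs.

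By (D2), the interiors of $n$ ε-dusts cover $Y^1\cup\dots\cup Y^M$. The part of $Z$ outside these interiors is compact and misses every $Y^i$. It therefore contains no continuum of diameter at least ε. By (D4), it is one further ε-dust. □

### III.3 Proof of Theorem 3

If $\dim X\le n$, measure the coordinates of the map to $\mathbb R^n$ in Theorem C(c). Its fibers contain no nondegenerate continuum, so every set is $n$-resolvable.

Conversely, suppose every ambiguous set is $n$-resolvable on $X$. By Lemma 7, $X$ is covered by $n+1$ ε-dusts for every ε. Theorem C(a), applied to their pieces, gives $\dim X\le n$.

Finally, let $\dim X=\infty$. By compactness and Theorem C(b), there is a point $x$ all of whose closed neighborhoods are infinite-dimensional. By Theorem C(b) again, no tail of the sequence of annuli $\{2^{-i-1}\le d(\cdot,x)\le2^{-i}\}$ has bounded dimension. So we may choose disjoint annuli $X_1,X_2,\dots$ with $\dim X_n>n$.

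Take an ambiguous $E_n\subset X_n$ that is not $n$-resolvable on $X_n$. Since $\{x\}\cup\bigcup_nX_n$ is closed, $E=\bigcup_nE_n$ is ambiguous. Resolvability passes to compact subsets, so $E$ is not $n$-resolvable on $X$ for any $n$. □

## Appendix IV

### IV.1 Two Preparations

First, it suffices to give *dated* primitives $f_t:I^m\times A\times\Phi\to I^m$ and $r_t:I^m\times A\times\Phi\to\mathbb R$, $t\ge0$, separately continuous as in Assumption 1, with the $r_t$ uniformly bounded.

To see this, let $z_t=(3t,0,\dots,0)$, and let Π be the projection onto $I^m$. Choose continuous $\psi_t:\mathbb R^m\to I$ that equal 1 on $z_t+I^m$ and vanish at distance $\frac12$ or more from it. Set
$$f(s,a,\varphi)=\sum_t\psi_t(s)\big[z_{t+1}+f_t(\Pi(s-z_t),a,\varphi)\big],$$
$$r(s,a,\varphi)=\sum_t\psi_t(s)\,r_t(\Pi(s-z_t),a,\varphi).$$
This deterministic family has the same reward bound. From initial states in $I^m$ it reproduces the dated problem.

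Second, we need a form of Baire's diagonal theorem.

**Lemma 8:** *Let Φ be a subset of a metric space $X$, and let $h:\Phi\to[c,c']$ be of class one. There is a separately continuous $F:X\times\Phi\to[c,c']$ with $F(\varphi,\varphi)=h(\varphi)$.*

**Proof:** Suppose first that $h$ is a step function with bounded coefficients. The formula for $\tau_i$ makes sense on all of $X$. Put
$$\gamma_n(x,\varphi)=\prod_{i\le n}b(\tau_i(x),\tau_i(\varphi)),\qquad F=\sum_n(\gamma_n-\gamma_{n+1})w_n.$$
For fixed φ this is a finite sum of continuous functions of $x$. By Lemma 2, it is continuous in φ and bounded by $\sup|w_n|$. On the diagonal it equals $w_{n(\varphi)}$.

In general, write $h$ as a geometrically convergent series of step functions, add the corresponding functions $F$, and truncate to $[c,c']$. □

### IV.2 Proof of Theorem 4(i) and of the Upper Bound in Theorem 5

By Theorem C(c), it suffices to treat $\Phi\subset I^N$ with $N,m\ge2$. Put $T=\lceil(N-1)/(m-1)\rceil$. We realize a given bounded class-one $h$ with primitives that ignore the action and satisfy $\|r\|\le\delta^{-T}\|h\|$.

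Let $N_t=1+t(m-1)$. Adding zero coordinates, regard Φ as a subset of $I^{N_T}$. Let $\varphi^{[t]}$ denote the first $N_t$ coordinates of φ.

Choose continuous surjections $p_t:I\to I^{N_t}$, with $p_0$ the identity. The function $k_t(x)=\min p_t^{-1}(x)$ is lower-semicontinuous, hence of class one. Lemma 8 gives $F_t:I^{N_t}\times I^{N_t}\to I$ with diagonal $k_t$. It also gives $F:I^{N_T}\times\Phi\to[-\|h\|,\|h\|]$ with diagonal $h$.

For $x=(c,y)\in I\times I^{m-1}$, put $D_t(x)=(p_{t-1}(c),y)\in I^{N_t}$. Define $f_0(x,\varphi)=\varphi^{[1]}$ and, for $1\le t<T$,
$$f_t(x,\varphi)=\big(F_t(D_t(x),\varphi^{[t]}),\ \varphi_{N_t+1},\dots,\varphi_{N_{t+1}}\big).$$
Put $f_t=0$ for $t\ge T$. These maps are separately continuous.

Since $p_t\circ k_t$ is the identity, induction shows that the trajectory satisfies $D_t(x_t)=\varphi^{[t]}$ for $1\le t\le T$. Set $r_T(x,\varphi)=\delta^{-T}F(D_T(x),\varphi)$, and let all other rewards be zero. The value is $F(\varphi,\varphi)=h(\varphi)$. □

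### IV.3 Proof of Theorem 4(ii)

An infinite compact space $A$ has a non-isolated point. Let $v:A\to I$ be the distance to that point, truncated at 1. Choose $a_n$ with $v(a_n)$ strictly decreasing to 0. Choose continuous $\zeta_n,\xi_n:I\to I$ such that the $\xi_n$ have disjoint supports, $\xi_n=1$ on the support of $\zeta_n$, and $\zeta_n(v(a_n))=1$.

Given a step function with bounded coefficients $w_n\ge0$, define
$$\hat f(a,\varphi)=\Big(v(a),\ \sum_n2^{-n}\xi_n(v(a))\tau_n(\varphi),\ \sum_n2^{-n}\xi_n(v(a))\tau_{n+1}(\varphi)\Big)\in I^3,$$
$$\hat r(x,\varphi)=\sum_nw_n\,\zeta_n(x_1)\,b\big(x_2,2^{-n}\tau_n(\varphi)\big)\Big[1-b\big(x_3,2^{-n}\tau_{n+1}(\varphi)\big)\Big].$$
The map $\hat f$ is continuous. The sum defining $\hat r$ is finite for fixed φ, and reduces to at most one term for fixed $x$. So $\hat r$ is separately continuous and bounded by $\sup w_n$. Moreover,
$$\hat r(\hat f(a,\varphi),\varphi)=w_{n(\varphi)}\,\zeta_{n(\varphi)}(v(a)),$$
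whose maximum over $a$ is $w_{n(\varphi)}$.

Now let $h$ be bounded and of class one. By Lemma 1, after shifting each term by a constant, we may write $h=c+\sum_{k\ge1}h_k$, where $h_k$ is a step function with coefficients in $[0,C\delta^k]$ for a fixed $C$. Let $\hat f^k$ and $\hat r^k$ be the maps belonging to $h_k$. Take
$$r_0=c,\qquad f_{k-1}=\hat f^k,\qquad r_k=\delta^{-k}\hat r^k\quad(k\ge1).$$
These rewards are uniformly bounded. The action at date $k-1$ affects only the reward at date $k$, so the value is $c+\sum_kh_k=h$. □
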